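# The Optimal Full-Matrix Regret Bound for Adaptive Subgradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Full-matrix AdaGrad bounds the regret against a predictor $x^*$ by a rotation-invariant function of $x^*$ and the gradient outer product matrix. Several incomparable bounds of this kind have been proved since. We identify the optimal leading term for all of them. A primal-dual subgradient method attains this term with a constant arbitrarily close to one, on every convex domain and for composite objectives. In dimension $d$, its guarantee can be smaller than the best earlier full-matrix bound by a factor of order $\sqrt{d/\log d}$. We also prove a matching lower bound for every predictor and every outer product matrix, in place of a worst-case one. Under a mild normalization, the two results determine the smallest rotation-invariant regret bound up to a universal constant, logarithmic terms included.

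**Keywords:** subgradient methods, adaptivity, online learning, full-matrix regret, lower bounds

## 1. Introduction

The gradients in a learning problem are often large in a few directions and small in many others, and the learner seldom knows these directions beforehand. Duchi, Hazan, and Singer (2011), henceforth DHS, designed full-matrix AdaGrad for this situation. Its guarantee depends on the gradients only through their outer product matrix, and it favors no coordinate system. Later work produced other guarantees with the same two properties, each better than the rest on some data.

In this paper we show that there is a best such guarantee. The method that attains it lets each part of the predictor be charged at its own scale of the spectrum, with the division into parts chosen in hindsight.

### 1.1 The Multiscale Algorithm

We begin with notation. The domain $\mathcal X\subseteq\mathbb R^d$ is closed, convex, and contains $0$. The regularizer $\varphi$ is closed, convex, finite on $\mathcal X$, and minimized there at $0$. In round $t$ the learner predicts $x_t\in\mathcal X$ and receives $g_t\in\partial f_t(x_t)$ for a convex loss $f_t$. We assume $\|g_t\|_2\le1$ throughout, which is the condition $\delta\ge\max_t\|g_t\|_2$ of DHS after rescaling. The regret against $x^*\in\mathcal X$ is

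$$R_\phi(T)=\sum_{t=1}^T\big[f_t(x_t)+\varphi(x_t)-f_t(x^*)-\varphi(x^*)\big].$$

Put $z_t=\sum_{\tau\le t}g_\tau$, $G_t=\sum_{\tau\le t}g_\tau g_\tau^\top$, and $\|x\|_A^2=\langle x,Ax\rangle$. For $G\succeq0$ and $\lambda>0$, let

$$\ell_G(\lambda)=\log\det(I+G/\lambda),\qquad M(\lambda)=\lambda\ell_G(\lambda),\qquad q_s(\lambda)=\langle s,(G+\lambda I)^{-1}s\rangle .$$

We drop the subscript $G$ when it is clear. The functions $\ell$ and $q_s$ are non-increasing. The function $M$ increases from $0$ to $\operatorname{tr}G$, and $\lambda q_s(\lambda)$ is non-decreasing with limit $\|s\|_2^2$. The eigenvalues of $G$ are $\sigma_1\ge\dots\ge\sigma_d$, with orthonormal eigenvectors $e_j$. For a fixed vector $x$ we write $x_{(j)}=\langle x,e_j\rangle$. The letter $C$ denotes universal constants, and $C_\kappa$ denotes constants depending only on $\kappa$. Both may change from line to line.

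We use the primal-dual subgradient update of DHS, with $x_1=0$ and

$$x_{t+1}\in\operatorname*{argmin}_{x\in\mathcal X}\big\{\langle z_t,x\rangle+t\varphi(x)+\psi_t(x)\big\},\tag{1}$$

and change only the proximal function $\psi_t$. Fix $\varepsilon>0$ and $\kappa\in(0,1]$. For integers $k,i\ge0$, set

$$\lambda_k=\frac{(1+\kappa)^k}{\kappa},\qquad\beta_i=\frac{2^i}{\kappa},\qquad\pi_{ki}=\frac1{(k+1)(k+2)(i+1)(i+2)},$$

$$h_t^{ki}(s)=\max_{\|w\|_2\le1/2}\Big\{\langle w,s\rangle-(\beta_i+2)\|w\|_{G_t+\lambda_kI}^2\Big\}.$$

The *multiscale algorithm* is (1) with $\psi_t$ the convex conjugate of

$$\Phi_t(s)=\varepsilon\sum_{k,i\ge0}\pi_{ki}\exp\Big(h_t^{ki}(s)-\frac{1+\kappa}{4\beta_i}\,\ell_{G_t}(\lambda_k)\Big).\tag{2}$$

Section 5 writes the update as a finite convex program.

### 1.2 Outline of Results

For the primal-dual update with step size $\eta$, Theorem 7 of DHS states that

$$R_\phi(T)\le\frac{\|x^*\|_2^2}{\eta}\big(1+\operatorname{tr}G_T^{1/2}\big)+\eta\operatorname{tr}G_T^{1/2}.\tag{3}$$

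For every $\eta$, the right side is at least $2\|x^*\|_2\operatorname{tr}G_T^{1/2}$. We replace this quantity with

$$N(x,G)=\max\Big\{\langle x,s\rangle:\ \langle s,(G+\lambda I)^{-1}s\rangle\le\log\det(I+G/\lambda)\ \text{ for all }\lambda>0\Big\},$$

which is a seminorm in $x$. Theorem 4 shows that the regret of the multiscale algorithm has leading term $(1+C\kappa)N(x^*,G_T)$, with no step size to tune. Theorem 8 shows that, for every pair $(x,G)$, every algorithm suffers regret at least $N(x,G)/610$ on some rotation of that pair.

To combine the two statements, call a function $B$ an *invariant guarantee* if it has the following properties. First, $B(Ox,OGO^\top)=B(x,G)$ for all orthogonal $O$. Second, some algorithm on $\mathcal X=\mathbb R^d$, with $\varphi=0$, has regret at most $B(x^*,G_T)$ for all $T$, all $x^*$, and all linear losses. The bound (3) is an example. Define

$$B_\varepsilon(x,G)=N(x,G)+\|x\|_G\sqrt L+\|x\|_2L,\qquad L=\log\big(e+\|x\|_G/\varepsilon\big).$$

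**Corollary 1** *Call $(x,G)$ regular if $G\succeq I$ and $\|x\|_2\ge\varepsilon$.*

*(i) The multiscale algorithm with $\kappa=1$ has regret at most $\varepsilon$ against $0$. It has regret at most $C\,B_\varepsilon(x^*,G_T)$ whenever $(x^*,G_T)$ is regular.*

*(ii) Every invariant guarantee with $B(0,\cdot)\le\varepsilon$ satisfies $B(x,G)\ge B_\varepsilon(x,G)/C$ at every regular pair.*

### 1.3 Improvements and Motivating Example

The right sides of (a)–(c) below are the leading terms of the earlier full-matrix bounds. The lemma is proved in Appendix A.

**Lemma 2** *For all $x$, all $G\succeq0$, and all $\lambda>0$,*

$$\text{(a) } N(x,G)\le\|x\|_{G+\lambda I}\sqrt{\ell(\lambda)},\qquad\text{(b) } N(x,G)\le\|x\|_2\sqrt{\operatorname{tr}G},$$

$$\text{(c) } N(x,G)\le\sqrt{2\langle x,G^{1/2}x\rangle\operatorname{tr}G^{1/2}},\qquad\text{(d) } N(x,G)^2\ge\sum_jx_{(j)}^2M(\sigma_j).$$

The three upper estimates can all be loose at once. Suppose the gradients are signed elements of an unknown orthonormal basis, with counts such that

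$$G_T=\operatorname{diag}(d^8,d^6,d^2,\dots,d^2,1),\qquad\text{and let}\qquad x^*=d^{-2}e_2+e_d .$$

Apply (a) to the two components of $x^*$ separately, with $\lambda=d^6$ and $\lambda=1$. This gives $N(x^*,G_T)=O(d\sqrt{\log d})$. The entire bound of Theorem 4, with $\varepsilon=\kappa=1$, is also $O(d\sqrt{\log d})$.

In comparison, (3) and (b) are at least $d^4$, and (c) is at least $d^2$. For every $\lambda$, the square of (a) is at least

$$(d^2+\lambda)(d-1)\log(1+d^2/\lambda)\ge(d-1)d^2.$$

Dividing $x^*$ among the three bounds, with the standard choice $\lambda=1$ in (a), also costs $\Omega(d^{3/2})$, because each of them is $\Omega(d^{7/2}|x_{(2)}|)$. The improvement is therefore of order $\sqrt{d/\log d}$.

### 1.4 Related Work

Bound (b) is achieved by a tuned scalar step size (McMahan and Streeter, 2010). Bound (c) comes from the analysis of DHS with the best step size in hindsight. Cutkosky (2020) attains (c) without tuning, up to logarithms and on any convex domain, as well as a version of (a) with the rank in place of $\ell$. Bounds of type (a) with a fixed $\lambda$ are due to Cutkosky and Orabona (2018), Mhammedi and Koolen (2020), and Cutkosky and Mhammedi (2024). Chen et al. (2021) obtain several such bounds simultaneously. These are the closest results to ours.

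Structured preconditioners (Xie et al., 2025; Jiang et al., 2026) address other geometries. The bound of MetaGrad (van Erven and Koolen, 2016) depends on the iterates and is not comparable with ours.

Our upper bound borrows several ideas. Each ellipsoid in the definition of $N$ is familiar from self-normalized martingale inequalities (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). Each term of (2) is a variant of the betting scheme of Cutkosky and Orabona. Cutkosky and Mhammedi also handle constraints by viewing such a scheme as a regularized leader. Adding learners in order to divide the comparator is due to Cutkosky (2019). For $\mathcal X=\mathbb R^d$, these tools could be assembled into a version of Theorem 4 with additional logarithmic or dimension-dependent terms. Our contributions are to single out $N$, to attain it with leading constant near one for constrained composite problems, and to prove that it is optimal at every $(x,G)$.

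Foster et al. (2017) study optimality for each gradient sequence, for bounds that are uniform over the comparator. On a Euclidean ball this leads to (b). Our adversaries build on the orthogonal play of Abernethy et al. (2008) and on the binary search used against thresholds (Littlestone, 1988). Lattimore (2023) showed that the logarithm in self-normalized bounds is needed in the worst case. The terms involving $L$ are the known one-dimensional price of not tuning (Streeter and McMahan, 2012; McMahan and Orabona, 2014). Our ways of cutting the spectrum come from interpolation theory (Janson, 1981; Brudnyi and Krugljak, 1991).

## 2. Adaptive Proximal Functions

We first give a regret bound for (1) that does not use strong convexity. Let each $\Phi_t:\mathbb R^d\to\mathbb R$ be determined by $g_1,\dots,g_t$. Assume it is convex, differentiable, and of superlinear growth. We call the sequence *admissible* if $\nabla\Phi_0(0)=0$ and

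$$\Phi_t(s-g_t)\le\Phi_{t-1}(s)-\langle\nabla\Phi_{t-1}(s),g_t\rangle\qquad\text{for all }s\in\mathbb R^d.\tag{4}$$

Requiring (4) at every $s$ is what allows constraints and composite terms at no cost. The following proposition is proved in Appendix C.

**Proposition 3** *Let $\{\Phi_t\}$ be admissible, with conjugates $\psi_t$, and let $\{x_t\}$ follow (1). Then for every $x^*\in\mathcal X$,*

$$R_\phi(T)\le\Phi_0(0)+\psi_T(x^*).$$

Sums of admissible sequences are admissible. Quadratic proximal functions fit this framework as well. If $0\prec H_0\preceq H_1\preceq\cdots$, then expanding the square shows that

$$Q_t(s)=\frac\eta2\|s\|_{H_t^{-1}}^2-\frac\eta2\sum_{\tau\le t}\|g_\tau\|_{H_{\tau-1}^{-1}}^2\tag{5}$$

is admissible.

## 3. Multiscale Proximal Functions

We now state the main upper bound.

**Theorem 4** *For all $T$ and all $x^*\in\mathcal X$, the multiscale algorithm satisfies*

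$$R_\phi(T)\le\varepsilon+(1+C\kappa)\,N(x^*,G_T)+C_\kappa\Big(\|x^*\|_{G_T}\sqrt\Lambda+\|x^*\|_2\big(\Lambda+\sqrt{\ell_1}\big)\Big),$$

*where $\ell_1=\log\det(I+G_T)$ and $\Lambda=\log(e+\|x^*\|_{I+G_T}/\varepsilon)+\log(e+\ell_1)$.*

The proof uses two lemmas. The first lets us apply Proposition 3.

**Lemma 5** *The sequence (2) is admissible, and $\Phi_0(0)=\varepsilon$.*

**Proof** Each $h_t^{ki}$ is convex and continuously differentiable, and its gradient is the maximizer $w$. It lies between $0$ and $\|s\|_2/2$, and it is at least $\|s\|_2/2$ minus a constant. Hence the series (2) and its gradient converge locally uniformly, and $\Phi_t$ grows superlinearly. The weights $\pi_{ki}$ sum to one, so $\Phi_0(0)=\varepsilon$. By symmetry, $\nabla\Phi_0(0)=0$.

It remains to check (4) for a single term, whose indices we drop. Let $g=g_t$ and $A=G_{t-1}+\lambda I$, so that $A\succeq gg^\top$. Let $w=\nabla h_{t-1}(s)$, take any $v$ with $\|v\|_2\le1/2$, and put $\Delta=v-w$. The optimality of $w$ gives

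$$\langle v,s\rangle-(\beta+2)\|v\|_A^2\le h_{t-1}(s)-(\beta+2)\|\Delta\|_A^2 .$$

Moreover, $(\beta+2)\langle v,g\rangle^2\ge2\langle v,g\rangle^2\ge\langle w,g\rangle^2-2\|\Delta\|_A^2$. Therefore, with $\gamma=\|g\|_{A^{-1}}^2$,

$$\begin{aligned}h_t(s-g)-h_{t-1}(s)&\le-\langle w,g\rangle-\langle w,g\rangle^2+\max_\Delta\big\{-\langle\Delta,g\rangle-\beta\|\Delta\|_A^2\big\}\\&\le\log(1-\langle w,g\rangle)+\frac{\gamma}{4\beta}.\end{aligned}$$

The last step uses $y-y^2\le\log(1+y)$ for $|y|\le1/2$. Since $\gamma\le1/\lambda\le\kappa$, we have

$$\ell_{G_t}(\lambda)-\ell_{G_{t-1}}(\lambda)=\log(1+\gamma)\ge\gamma/(1+\kappa).$$

Thus the term of (2) is multiplied by at most $1-\langle w,g\rangle$, which is (4). ■

The second lemma describes the effect of relaxing the constraints that define $N$. It is proved in Appendix A.

**Lemma 6** *Let $a,b>0$, and suppose $q_s(\lambda)\le\ell(\lambda)+a+b/\lambda$ for all $\lambda>0$. Then for all $x$ and $\kappa\in(0,1]$,*

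$$\langle x,s\rangle\le(1+2\kappa)N(x,G)+\frac{\sqrt6}{\kappa}\Big(\sqrt a\,\|x\|_G+\sqrt b\,\|x\|_2\Big).$$

**Proof of Theorem 4** Write $G=G_T$ and $x=x^*$. By Proposition 3 and Lemma 5, it suffices to bound $\psi_T(x)=\sup_s\{\langle x,s\rangle-\Phi_T(s)\}$. We first study a point $s$ with $\Phi_T(s)\le\varepsilon e^r$, where $r\ge1$.

Let $K$ be the least integer with $(1+\kappa)^K\ge1+\operatorname{tr}G$. Since $\log(1+\operatorname{tr}G)\le\ell_1$, all pairs with $k\le K$ and $2^i\le1+\ell_1$ satisfy $\log(1/\pi_{ki})\le C_\kappa\log(e+\ell_1)$. With this constant, put $\Gamma=r+C_\kappa\log(e+\ell_1)$. For these pairs,

$$h_T^{ki}(s)\le\frac{1+\kappa}{4\beta_i}\ell(\lambda_k)+\Gamma.\tag{6}$$

Fix $k\le K$, and choose $i$ with $2^i\le1+\kappa^2\ell(\lambda_k)/\Gamma<2^{i+1}$. Then (6) applies, and

$$\beta_i\Gamma\le\Gamma/\kappa+\kappa\ell(\lambda_k),\qquad\ell(\lambda_k)/\beta_i\le2\Gamma/\kappa.$$

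The function $h_T^{ki}$ is the conjugate of a quadratic plus the indicator of a ball. Hence

$$h_T^{ki}(s)=\min_{s=s'+s''}\Big\{\frac{q_{s'}(\lambda_k)}{4(\beta_i+2)}+\frac{\|s''\|_2}2\Big\}.$$

Using $\beta_i+2\le(1+2\kappa)\beta_i$, we find that the minimizing pair satisfies

$$q_{s'}(\lambda_k)\le(1+2\kappa)\big[(1+5\kappa)\ell(\lambda_k)+4\Gamma/\kappa\big],\qquad\|s''\|_2\le4\Gamma/\kappa .$$

Since $q_s\le(1+\kappa)q_{s'}+(1+1/\kappa)q_{s''}$, it follows that

$$\lambda q_s(\lambda)\le(1+C\kappa)M(\lambda)+C_\kappa(\Gamma\lambda+\Gamma^2)\qquad\text{for }\lambda\in\{\lambda_0,\dots,\lambda_K\}.\tag{7}$$

Next we extend (7) off the grid. For $\lambda\ge\lambda_0$, take the largest $k\le K$ with $\lambda_k\le\lambda$. Then $\lambda q_s(\lambda)\le(1+\kappa)\lambda_kq_s(\lambda_k)$. For $k<K$ this holds because $q_s$ is non-increasing. For $k=K$ it holds because $\sigma_1\le\kappa\lambda_K$ and

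$$\lambda q_s(\lambda)\le\|s\|_2^2\le(\sigma_1+\lambda_K)q_s(\lambda_K).$$

For $\lambda<\lambda_0$ we have $\lambda q_s(\lambda)\le\lambda_0q_s(\lambda_0)\le C_\kappa(\ell_1+\Gamma^2)$. The right side of (7) is non-decreasing, so for all $\lambda>0$,

$$q_s(\lambda)\le(1+C\kappa)\big[\ell(\lambda)+C_\kappa\Gamma+C_\kappa(\Gamma^2+\ell_1)/\lambda\big].$$

Lemma 6, applied to $s/\sqrt{1+C\kappa}$, now gives

$$\langle x,s\rangle\le(1+C\kappa)N(x,G)+C_\kappa\Big(\|x\|_G\sqrt\Gamma+\|x\|_2\big(\Gamma+\sqrt{\ell_1}\big)\Big).\tag{8}$$

Finally, let $s$ be arbitrary. Put $U=\|x\|_{I+G}$ and $r_0=\log(e+U/\varepsilon)$. Let $y\ge0$ be least with $\Phi_T(s)\le\varepsilon e^{r_0+y}$. By (8), $\langle x,s\rangle\le E+C_\kappa Uy$, where $E$ is the right side of (8) with $\Lambda$ in place of $\Gamma$ and a larger $C_\kappa$. If $y>0$, then $\Phi_T(s)=\varepsilon e^{r_0+y}\ge Ue^y$. If $y=0$, we use $\Phi_T\ge0$. In both cases $\langle x,s\rangle-\Phi_T(s)\le E+C_\kappa U$. The last term is absorbed into $E$, since $U\le\|x\|_G+\|x\|_2$ and $\Lambda\ge1$. ■

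**Proof of Corollary 1(i)** The claim about $0$ is Theorem 4 with $x^*=0$. At a regular pair $(x,G)$ we have $\varepsilon\le\|x\|_2$ and $\Lambda\le2L+\log(e+\ell_1)$. Lemma 2(d) gives $\|x\|_2^2\ell_1\le N(x,G)^2$. These facts handle every term except $\|x\|_G\sqrt{\log(e+\ell_1)}$. For that term, put $\rho=\|x\|_G/\|x\|_2$, which is at most $\|x\|_G/\varepsilon$. From $e+\ell_1\le(e+\rho^2)(1+\ell_1/\rho^2)$ we obtain

$$\|x\|_G^2\log(e+\ell_1)\le2L\|x\|_G^2+\|x\|_2^2\ell_1.\qquad■$$

When the gradients are nearly collinear, the term $\|x^*\|_{G_T}\sqrt\Lambda$ can exceed a well-tuned bound (3). Corollary 1(ii) shows that this is unavoidable for a method with constant regret against $0$. If a step size is available, the two methods can be merged.

**Corollary 7** *Let $Q_t$ be given by (5) with $H_t=I+G_t^{1/2}$. Run (1) with the conjugate of $\Phi_t+Q_t$. Then*

$$R_\phi(T)\le\eta\operatorname{tr}G_T^{1/2}+\min\Big\{\varepsilon+\frac{\|x^*\|_{H_T}^2}{2\eta},\ \mathcal B\Big\},$$

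*where $\mathcal B$ is the bound of Theorem 4. This never exceeds (3) by more than $\varepsilon$.*

**Proof** Inequality (17) of DHS states that $\sum_{t\le T}\|g_t\|_{H_{t-1}^{-1}}^2\le2\operatorname{tr}G_T^{1/2}$. Hence $\Phi_T+Q_T+\eta\operatorname{tr}G_T^{1/2}$ dominates both $\Phi_T$ and $\frac\eta2\|\cdot\|_{H_T^{-1}}^2$. Take conjugates and apply Proposition 3. ■

## 4. Lower Bounds

In this section the losses are linear and $\varphi=0$. We may assume that the learner is deterministic, since a random prediction can be replaced by its mean.

**Theorem 8** *For every algorithm, every $x\in\mathbb R^d$, and every $G\succeq0$, there are an orthogonal $O$ and a finite gradient sequence with $G_T=OGO^\top$ on which the regret against $Ox$ is at least $N(x,G)/610$. In particular, every invariant guarantee satisfies $B\ge N/610$.*

The adversary's advantage is that it can choose the eigenvectors as the game proceeds. To formalize this, define a *scheme for $G$* to consist of

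- finitely many independent uniform signs $\xi_t$,
- vectors $w_t$, each depending only on the earlier signs, and
- an orthogonal matrix $O$, depending on all the signs,

such that $\sum_tw_tw_t^\top\preceq OGO^\top$ for every outcome. The *drift* of the scheme is $\mathbb E[O^\top\sum_t\xi_tw_t]$. Let $V(x,G)$ be the supremum of $\langle x,s\rangle$ over all drifts $s$.

We use three elementary properties.

1. A scheme for $G'\preceq G$ is a scheme for $G$.
2. Multiplying every $w_t$ by $c>0$ gives a scheme for $c^2G$ with $c$ times the drift.
3. If $s$ is a drift and $P$ is an orthogonal projection commuting with $G$, then $Ps$ is a drift. To see this, add a sign $\xi$ with zero vector, and replace $O$ by $O(P+\xi(I-P))$.

The next three lemmas are proved in Appendix B. The first uses the small eigenvalues to create regret along the large ones. Let $m_G(\lambda)=\sum_i\min\{\sigma_i,\lambda\}$.

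**Lemma 9** *For all $x$ and $G$, $\ \sum_jx_{(j)}^2\,m_G(\sigma_j)\le2V(x,G)^2$.*

The second works in the opposite direction and produces the logarithm in the determinant.

**Lemma 10** *If $x$ lies in the span of the eigenvectors with $\sigma_j<\lambda$, then $\|x\|_G^2\,\ell_G(\lambda)\le225\,V(x,G)^2$.*

The third shows that gains from separate parts of the spectrum add up. For $0<a<b\le\infty$, let $G[a,b]$ be the operator on $\operatorname{span}\{e_j:\sigma_j\ge a\}$ with eigenvectors $e_j$ and eigenvalues $\min\{\sigma_j,b\}$. Schemes for $G[a,b]$ live in that subspace.

**Lemma 11** *Let $[a_k,b_k)$ be finitely many disjoint intervals with $b_k\ge2a_k>0$. Let $P_k$ be the spectral projection of $G$ onto a subset of $[a_k,b_k)$. Then*

$$\sum_kV\big(P_kx,G[a_k,b_k]\big)\le\sqrt3\,V(x,G).$$

**Proof of Theorem 8** We first show that $N(x,G)\le349\,V(x,G)$. We may assume $G\ne0$. Let $\mu_{-1}=\mu_0$ be the least positive eigenvalue. Let $\mu_{k+1}$ be the least $\mu$ satisfying both

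$$M(\mu)\ge5M(\mu_k)\qquad\text{and}\qquad\ell(\mu)\le\ell(\mu_k)/5 .$$

If there is no such $\mu$, this and all later terms are $\infty$. That happens eventually, because $M$ is bounded. The two conditions imply $\mu_{k+1}\ge25\mu_k$.

For finite $\mu_k$, let $x^k$ be the component of $x$ on the eigenvalues in $[\mu_k,\mu_{k+1})$, and let $G^k=G[\mu_{k-1},\mu_{k+2}]$. By Lemma 2(a) with $\lambda\to0$, the seminorm $N(\cdot,G)$ vanishes on $\ker G$. Hence $N(x,G)\le\sum_kN(x^k,G)$.

We claim that

$$\ell_{G^k}(\lambda)\ge\ell(\lambda)/2\qquad\text{for finite }\lambda\in[\mu_k,\mu_{k+1}].\tag{9}$$

There are no positive eigenvalues below $\mu_{k-1}$ when $k=0$. For $k\ge1$, discarding them reduces $\ell(\lambda)$ by at most

$$\sum_{\sigma_j<\mu_{k-1}}\frac{\sigma_j}{\lambda}\le\frac{M(\mu_{k-1})}{\lambda\log2}\le\frac{\ell(\lambda)}{5\log2}.$$

Capping the eigenvalues at a finite $\mu_{k+2}$ reduces it by at most $\ell(\mu_{k+2})\le\ell(\lambda)/5$. The two losses total less than $\ell(\lambda)/2$, which proves (9).

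We now bound each $N(x^k,G)$ with $x^k\ne0$, in two cases.

*Case 1: $\mu_{k+1}<\infty$ and $\ell(\mu_{k+1})=\ell(\mu_k)/5$.* Lemma 2(a) at $\lambda=\mu_k$, followed by (9) and Lemma 10, gives

$$N(x^k,G)^2\le2\|x^k\|_G^2\,\ell(\mu_k)\le20\|x^k\|_G^2\,\ell_{G^k}(\mu_{k+1})\le4500\,V(x^k,G^k)^2.$$

*Case 2: otherwise.* By continuity and the definition of $\mu_{k+1}$, we have $M\le5M(\mu_k)$ on $[\mu_k,\mu_{k+1}]$. Lemma 2(a), at the largest eigenvalue in the block, gives

$$N(x^k,G)^2\le10\|x^k\|_2^2\,M(\mu_k).$$

Also $M(25\mu_k)\le5M(\mu_k)$, that is, $\ell(25\mu_k)\le\ell(\mu_k)/5$. We combine this with (9) and the inequality $\log(1+y)-\log(1+y/25)\le4\min\{y,1\}$ to get

$$0.3\,\ell(\mu_k)\le\ell_{G^k}(\mu_k)-\ell_{G^k}(25\mu_k)\le4\,m_{G^k}(\mu_k)/\mu_k .$$

Thus $M(\mu_k)\le14\,m_{G^k}(\mu_k)$, and Lemma 9 gives $N(x^k,G)^2\le280\,V(x^k,G^k)^2$.

The intervals $[\mu_{k-1},\mu_{k+2})$ are disjoint within each residue class of $k$ modulo $3$. Three applications of Lemma 11 therefore give

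$$N(x,G)\le3\sqrt3\sqrt{4500}\,V(x,G)\le349\,V(x,G).$$

It remains to turn a scheme into bounded gradients. Choose a scheme whose drift $s$ has $\langle x,s\rangle\ge N(x,G)/350$. Choose an odd $n$ larger than every possible $\|w_t\|_2^2$. Replace step $t$ by $n$ rounds with gradients $-\zeta w_t/\sqrt n$, where the $\zeta$ are fresh uniform signs, and let $\xi_t$ be their majority. Given all the majorities, the sum $n^{-1/2}\sum\zeta$ over these rounds has mean $\alpha\xi_t$. Here $\alpha=\mathbb E|n^{-1/2}\sum\zeta|\ge1/\sqrt3$ by Khintchine's inequality.

Then *pad* the sequence. That is, write $OGO^\top-\sum_tw_tw_t^\top$ as a finite sum of outer products of vectors of norm at most one, and play these vectors with fresh signs. Now $G_T=OGO^\top$. The learner's expected loss is zero, so its expected regret against $Ox$ is $\alpha\langle x,s\rangle\ge N(x,G)/610$. Some outcome achieves at least this value. ■

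**Proof of Corollary 1(ii)** Write $B=B(x,G)$ and $U=\|x\|_G\ge\|x\|_2$. Since $M(\sigma_j)\ge\sigma_j\log2$, Theorem 8 and Lemma 2(d) give $N(x,G)+U\le CB$. Let $W_t=\varepsilon-\sum_{\tau\le t}\langle g_\tau,x_\tau\rangle$. By hypothesis, $W_t\ge0$ on every sequence.

First, play each vector $\sqrt{\sigma_j/n}\,e_j$ exactly $n$ times, with random signs. Then $G_T=G$, $\mathbb EW_T=\varepsilon$, and $W_T\ge-\langle z_T,x\rangle-B$. Markov's inequality and the central limit theorem, as $n\to\infty$, give

$$\mathbb P(Z>B/U+1)\le\varepsilon/U$$

for a standard normal $Z$. The left side is at least $\exp(-1-(B/U+2)^2/2)$. Hence $U\sqrt L\le CB$.

Second, note that $\|x_t\|_2\le W_{t-1}$, because $g_t$ could be any unit vector. Put $r=\log(\|x\|_2/\varepsilon)$, and play $-rx/(n\|x\|_2)$ for $n$ rounds. Then $W_n\le\varepsilon e^r=\|x\|_2$. For large $n$ we have $G_n\preceq G$, so we may pad to $G$. Taking expectations gives $B\ge(r-1)\|x\|_2$. Since $L\le r+2U/\|x\|_2$, we conclude that $\|x\|_2L\le B+3U\le CB$. ■

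## 5. Derived Algorithms

We now describe how to carry out the update (1), and then give a quadratic substitute for it.

### 5.1 The Update as a Convex Program

Suppose $T\le\bar T$. The proof of Theorem 4 uses only the terms of (2) with

$$k\le\lceil\log_{1+\kappa}(1+\bar T)\rceil\qquad\text{and}\qquad2^i\le1+d\log(1+\bar T).$$

Keeping just these terms leaves the guarantee unchanged. Let $c_{ki}$ be the coefficient of $\exp(h_t^{ki})$ in (2). The identity $ce^h=\sup_{W\ge0}\{Wh-W\log(W/c)+W\}$ gives

$$\psi_t(x)=\min\sum_{k,i}\Big[(\beta_i+2)\frac{\|y_{ki}\|_{G_t+\lambda_kI}^2}{W_{ki}}+W_{ki}\log\frac{W_{ki}}{c_{ki}}-W_{ki}\Big],$$

where the minimum is over $\sum y_{ki}=x$ and $W_{ki}\ge2\|y_{ki}\|_2$. The proximal function is thus a relative entropy over scales, coupled to Mahalanobis terms. For fixed $\kappa$, the update is a convex program in $d\cdot\operatorname{polylog}(d\bar T)$ variables. Between rounds the algorithm stores only $t$, $z_t$, and $G_t$.

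### 5.2 A Quadratic Proximal Function

If we accept a step size and logarithmic factors, it is enough to replace the matrix root in AdaGrad by another function of the matrix. For $A\succ0$ with eigenvalues $a_1\ge\dots\ge a_d$, let

$$H(A)=\sum_{i=1}^d\big(A^{-1}+a_i^{-1}I\big)^{-1}.$$

Like the root, this requires one eigendecomposition.

**Proposition 12** *Let $H_t=H(I+G_t)$ and $\psi_t(x)=\|x\|_{H_t}^2/(2\eta)$. Then (1) satisfies*

$$R_\phi(T)\le\frac1{2\eta}\Big(\frac{N(x^*,G_T)^2}{\log2}+d\|x^*\|_2^2\Big)+2\eta(1+\log d)\log(1+T).$$

**Proof** The map $H$ is homogeneous of degree one. It is monotone, because inversion reverses the semidefinite order and each $a_i$ is monotone in $A$. Its eigenvalue on the $j$th eigenvector of $A$ lies between $ja_j/2$ and $\sum_i\min\{a_i,a_j\}$. For $A=I+G_T$ the upper value is $m_{G_T}(\sigma_j)+d\le M(\sigma_j)/\log2+d$. Lemma 2(d) therefore bounds $\|x^*\|_{H_T}^2$ by the expression in parentheses.

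Let $J(A)=\sum_jj^{-1}\log a_j$, and consider $A(\tau)=I+G_{t-1}+\tau g_tg_t^\top$ for $\tau\in[0,1]$. Note that $A(\tau)\preceq2A(0)$. The ordered eigenvalues and eigenvectors $v_j$ can be taken piecewise analytic in $\tau$. Outside a finite set,

$$\frac{d}{d\tau}J(A(\tau))=\sum_j\frac{\langle g_t,v_j\rangle^2}{ja_j}\ge\frac12\|g_t\|_{H(A(\tau))^{-1}}^2\ge\frac14\|g_t\|_{H_{t-1}^{-1}}^2 .$$

Integrating and summing gives $\sum_t\|g_t\|_{H_{t-1}^{-1}}^2\le4J(I+G_T)\le4(1+\log d)\log(1+T)$. Now apply Proposition 3 to (5). ■

## 6. Conclusions

We replaced the leading term of the full-matrix AdaGrad bound with the seminorm $N$. No rotation-invariant guarantee improves on $N$ by more than a universal constant at any point. At regular pairs the same holds for the whole bound, among methods with regret at most $\varepsilon$ against the origin.

The construction also has a block-diagonal form. Split the coordinates into $n$ blocks, build (2) on each block with parameter $\varepsilon/n$, and add the results. The sum is admissible and its conjugate separates over blocks. The regret is therefore at most the sum of the bounds of Theorem 4 over the blocks, even when $\mathcal X$ and $\varphi$ do not separate. With blocks of size one, the leading term is $\sum_i|x_i^*|\,\|g_{1:T,i}\|_2$ up to logarithms, where Theorem 5 of DHS has $\|x^*\|_\infty\sum_i\|g_{1:T,i}\|_2$.

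Some questions remain. We do not know whether the constant in Theorem 8 can approach one in high dimension. We have not determined the exact additive term when $G_T$ has eigenvalues below one. Our method, like the primal-dual form of AdaGrad, needs a bound on the gradients. Finally, we have not tested either algorithm empirically.

## Appendix A. Technical Lemmas

**Proof of Lemma 2** Part (a) is the Cauchy–Schwarz inequality, and (b) is its limit as $\lambda\to\infty$.

For (c), let $s$ be feasible in the definition of $N$. Since $M(\lambda)\to0$ as $\lambda\to0$, the vector $s$ is orthogonal to $\ker G$. Integrate $q_s\le\ell$ against $\lambda^{-1/2}d\lambda$, using

$$\int_0^\infty\frac{d\lambda}{\sqrt\lambda(\sigma+\lambda)}=\frac\pi{\sqrt\sigma},\qquad\int_0^\infty\frac{\log(1+\sigma/\lambda)}{\sqrt\lambda}\,d\lambda=2\pi\sqrt\sigma .$$

This gives $\sum_{\sigma_j>0}s_{(j)}^2/\sqrt{\sigma_j}\le2\operatorname{tr}G^{1/2}$, and Cauchy–Schwarz yields (c).

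For (d), the monotonicity of $M$ and $\ell$ gives $M(\sigma)/(\sigma+\lambda)\le\ell(\lambda)$ for all $\sigma\ge0$, with $M(0)=0$. Let $Z^2$ be the right side of (d), which we may assume positive. Then $s_{(j)}=x_{(j)}M(\sigma_j)/Z$ defines a feasible $s$ with $\langle x,s\rangle=Z$. ■

**Proof of Lemma 6** Let $\omega(\lambda)=\max\{b/(\kappa\lambda),\ \ell(\lambda),\ a/\kappa\}$, so that $q_s\le(1+2\kappa)\omega$. The function $\omega$ is non-increasing and $\lambda\omega(\lambda)$ is non-decreasing. Hence there are $0<\lambda_-\le\lambda_+<\infty$ such that $\omega$ equals its first entry on $(0,\lambda_-]$, its second on $(\lambda_-,\lambda_+)$, and its third on $[\lambda_+,\infty)$.

Split $s=s_-+s_0+s_+$ along the eigenvectors. The part $s_-$ carries the eigenvalues at most $\lambda_-/\kappa$. The part $s_+$ carries those remaining eigenvalues that are at least $\kappa\lambda_+$. Then

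$$\|s_-\|_2^2\le(1+1/\kappa)\lambda_-q_s(\lambda_-)\le6b/\kappa^2,\qquad\langle s_+,G^\dagger s_+\rangle\le(1+1/\kappa)q_s(\lambda_+)\le6a/\kappa^2 .$$

If $s_0\ne0$, then $\lambda_-<\lambda_+$, and $q_{s_0}\le(1+2\kappa)\ell$ on $[\lambda_-,\lambda_+]$. The eigenvalues carried by $s_0$ lie in $(\lambda_-/\kappa,\kappa\lambda_+)$. Consequently,

$$q_{s_0}(\lambda)\le(1+\kappa)q_{s_0}(\lambda_-)\ \text{ for }\lambda<\lambda_-,\qquad\lambda q_{s_0}(\lambda)\le(1+\kappa)\lambda_+q_{s_0}(\lambda_+)\ \text{ for }\lambda>\lambda_+ .$$

By the monotonicity of $\ell$ and $M$, we get $q_{s_0}\le(1+2\kappa)^2\ell$ everywhere. Thus $\langle x,s_0\rangle\le(1+2\kappa)N(x,G)$. Cauchy–Schwarz bounds the other two inner products. ■

## Appendix B. Proofs of Lemmas 9, 10, and 11

**Proof of Lemma 9** Choose the signs of the eigenvectors so that every $x_{(j)}\ge0$. The scheme with $w_j=\sqrt{\sigma_j}e_j$ and $Oe_j=\xi_je_j$ shows that $V(x,G)^2\ge\sum_jx_{(j)}^2\sigma_j$. With $\sigma_{d+1}=0$, put

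$$m_j=m_G(\sigma_j)-\sigma_j=\sum_{k\ge j}(k-1)(\sigma_k-\sigma_{k+1}),\qquad Z^2=\sum_jx_{(j)}^2m_j .$$

It suffices to prove $V(x,G)\ge Z$ when $Z>0$. Let $s_j=x_{(j)}m_j/Z$. Since $m_j$ is non-increasing in $j$, we have $\sum_{k\ge j}s_k^2\le m_j$.

Start from $E_d=\mathbb R^d$ and run stages $j=d,\dots,1$, where $\dim E_j=j$. At the start of stage $j$, let $c$ be the projection onto $E_j$ of the signed sum so far. Play $j-1$ mutually orthogonal vectors in $E_j\cap c^\perp$, each of squared length $\sigma_j-\sigma_{j+1}$. By induction, whatever the signs, the new projection $c'$ satisfies

$$\|c'\|_2^2=m_j-\sum_{k>j}s_k^2\ge s_j^2.$$

If $j\ge2$, choose a unit vector $v_j\in E_j$ with $\langle v_j,c'\rangle=s_j$, and set $E_{j-1}=E_j\cap v_j^\perp$. This removes exactly $s_j^2$ from the squared projection and continues the induction. If $j=1$, choose a unit $v_1\in E_1$ with $\langle v_1,c'\rangle\ge s_1$.

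Let $Oe_j=v_j$. The outer products played sum to at most $\sum_j(\sigma_j-\sigma_{j+1})\Pi_{E_j}=OGO^\top$, where $\Pi_E$ is the projection onto $E$. Vectors played after stage $j$ are orthogonal to $v_j$. Hence the $j$th coordinate of the drift is at least $s_j$, and $V(x,G)\ge\sum_jx_{(j)}s_j=Z$. ■

**Proof of Lemma 10** We may assume $\|x\|_G>0$. Let $\sigma_1,\dots,\sigma_r$ be the eigenvalues that are at least $\lambda$. Write $\ell(\lambda)=\ell^++\ell^-$ for their contribution and that of the rest. If $\sigma_i,\sigma_j<\lambda$, then $\sigma_i\sigma_j/\lambda\le\min\{\sigma_i,\sigma_j\}$. Lemma 9 therefore gives $\|x\|_G^2\,\ell^-\le2V(x,G)^2$. It remains to treat $\ell^+$ when $r\ge1$.

Put $e_0=Gx/\|Gx\|_2$ and $\nu=\|Gx\|_2^2/\|x\|_G^2\le\lambda$. The vector $e_0$ is orthogonal to $e_1,\dots,e_r$, and Cauchy–Schwarz gives

$$G'=\nu e_0e_0^\top+\sum_{i\le r}\sigma_ie_ie_i^\top\preceq G.$$

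Rescale $G$ and $\lambda$ together so that $\nu=1$. Then $\langle x,e_0\rangle=\|x\|_G$. Let $n_i=1+\lfloor\log_4(\sigma_i/\lambda)\rfloor$ and $n=\sum_{i\le r}n_i$, so that $\ell^+\le2n$.

For each $i\le r$ we run a binary search of $n_i$ steps. For $0\le k<n_i$, play with sign $\xi_{ik}$ the vector

$$w_{ik}=2^k(e_i-\theta_{ik}e_0),\qquad\text{where }\ \theta_{ik}=n^{-1/2}\sum_{l<k}2^{-l}\xi_{il}.$$

Let $\theta_i=\theta_{i,n_i}$, and define $p=e_0+\sum_i\theta_ie_i$ and $u_i=e_i-\theta_ie_0$. Then $\sum_i\theta_i^2\le4$, $\|p\|_2^2\le5$, and $u_i\perp p$. Moreover,

$$w_{ik}=2^ku_i+\langle w_{ik},p\rangle e_0,\qquad\xi_{ik}\langle w_{ik},p\rangle=n^{-1/2}\Big(1+\sum_{k<l<n_i}2^{k-l}\xi_{ik}\xi_{il}\Big).$$

The last quantity lies in $[0,2n^{-1/2}]$ and has mean $n^{-1/2}$. It follows that

$$\mathbb E\Big\langle\sum_{i,k}\xi_{ik}w_{ik},\frac p{\|p\|_2}\Big\rangle\ge\sqrt{\frac n5},\qquad\sum_{i,k}w_{ik}w_{ik}^\top\preceq\frac83\sum_{i\le r}\sigma_iu_iu_i^\top+8e_0e_0^\top .$$

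Apply Gram–Schmidt to $u_1,\dots,u_r$ to obtain $v_1,\dots,v_r$. Define $O$ by $Oe_i=v_i$ and $Oe_0=p/\|p\|_2$, and let it be the identity on the orthogonal complement of $e_0,\dots,e_r$.

The Gram matrix of the $u_i$ is $I+\theta\theta^\top\preceq5I$. Hence $\sum_{i\le j}u_iu_i^\top\preceq5\sum_{i\le j}v_iv_i^\top$ for every $j$. Summation by parts gives $\sum_i\sigma_iu_iu_i^\top\preceq5\,OG'O^\top$. Also $e_0e_0^\top\preceq OG'O^\top$, since $OG'O^\top$ is at least the identity on the span of $e_0,\dots,e_r$.

We have thus built a scheme for $\frac{64}3G'$. After scaling it and projecting onto $e_0$, we obtain a drift $\tau e_0$ for $G'$, and hence for $G$, with $\tau^2\ge3n/320$. Therefore $\|x\|_G^2\,\ell^+\le\frac{640}3V(x,G)^2$. The lemma follows, since $2+640/3\le225$. ■

**Proof of Lemma 11** Number the intervals $1,\dots,n$ in increasing order. Let $G^k=G[a_k,b_k]$, acting on the subspace $E_k$, so that $E_1\supseteq E_2\supseteq\cdots$. Take independent schemes for the $G^k$, with rotations $O_k$ and drifts $s_k$. By the projection property we may assume $s_k=P_ks_k$ without changing $\langle P_kx,s_k\rangle$. On $E_k^\perp$, extend $O_k$ by the identity and $G^k$ by zero.

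Run the schemes in order, multiplying the vectors of the $k$th by $O_1\cdots O_{k-1}$. Put $O=O_1\cdots O_n$ and $R_k=O_{k+1}\cdots O_n$, with $R_n=I$. For $k<n$, the matrix $R_k$ preserves $E_{k+1}$ and fixes its orthogonal complement pointwise. Since $G^k$ equals $b_kI$ on $E_{k+1}$ and $s_k\perp E_{k+1}$, the matrix $R_k$ commutes with $G^k$ and fixes $s_k$.

After multiplication by $O^\top$, a vector $w$ of the $k$th scheme appears as $R_k^\top O_k^\top w$. The outer products of these vectors sum to at most $G^k$. By independence, their signed sum has mean $\mathbb E[R_k^\top]s_k=s_k$. We have therefore built a scheme for $\sum_kG^k$ with drift $\sum_ks_k$.

Finally, $b_{k+1}\ge2b_k$ implies $\sum_{k:a_k\le\sigma}\min\{\sigma,b_k\}\le3\sigma$ for every $\sigma\ge0$. Hence $\sum_kG^k\preceq3G$, and scaling by $1/\sqrt3$ completes the proof. ■

## Appendix C. Proof of Proposition 3

Since $\Phi_t$ is finite and superlinear, so is $\psi_t$. Thus $F_t(x)=\langle z_t,x\rangle+t\varphi(x)+\psi_t(x)$ attains its minimum on $\mathcal X$. The point $x_1=0$ minimizes $F_0$, because $\nabla\Phi_0(0)=0$.

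By the subdifferential sum rule, there is an $s\in\partial\psi_{t-1}(x_t)$ such that $x_t$ minimizes $\langle z_{t-1}+s,\cdot\rangle+(t-1)\varphi$ on $\mathcal X$. For this $s$,

$$x_t=\nabla\Phi_{t-1}(s),\qquad\psi_{t-1}(x_t)=\langle s,x_t\rangle-\Phi_{t-1}(s).$$

For any $y\in\mathcal X$, Fenchel's inequality and (4) give

$$\psi_t(y)\ge\langle s-g_t,y\rangle-\Phi_{t-1}(s)+\langle g_t,x_t\rangle .$$

Therefore

$$\begin{aligned}F_t(y)&\ge\langle z_{t-1}+s,y\rangle+(t-1)\varphi(y)-\Phi_{t-1}(s)+\langle g_t,x_t\rangle+\varphi(y)\\&\ge F_{t-1}(x_t)+\langle g_t,x_t\rangle+\varphi(y).\end{aligned}$$

Take $y=x_{t+1}$ and sum over $t$. Since $F_T(x_{T+1})\le F_T(x^*)$ and $F_0(0)\ge-\Phi_0(0)$, we obtain

$$\sum_{t=1}^T\big[\langle g_t,x_t-x^*\rangle+\varphi(x_{t+1})-\varphi(x^*)\big]\le\psi_T(x^*)+\Phi_0(0).$$

The claim follows from the convexity of $f_t$ and from $\varphi(x_1)\le\varphi(x_{T+1})$. ■
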